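# Certainty Equivalence Can Incur Linear Loss Despite Full Feedback in Multi-Dimensional Stochastic Multiple-Choice Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic multiple-choice knapsack problem, a decision maker picks at most one of $K$ items at each of $T$ time steps and then observes the random values and weights of all of them. When their distribution is unknown, the natural method is certainty equivalence: solve the Bellman equations exactly for the empirical distribution, act, and repeat. This method has been claimed to lose only $\tilde O(\sqrt T)$ against the optimal policy. We disprove the claim and give matching upper and lower bounds for several forms of exact planning. We assume bounded values, weights bounded above and away from zero, and a bounded number of random outcomes. Our hard instances have four outcomes and depend on $T$.

With $O(T)$ capacity constraints and polynomially many items, the loss can be *linear* in $T$, however ties are broken. More generally, re-planning every $\ell\le T^{2/3}$ steps has worst-case loss $\tilde\Theta(T/\sqrt\ell)$. With one constraint and four items, the loss can still be $\tilde\Omega(T^{3/4})$, and this is tight for the variant that learns from an independent copy of the data. Changing the estimator does not restore the square-root rate: with 16 constraints, the best worst-case loss of an algorithm that follows optimal policies of arbitrary models, none of which excludes the first few observations, is $\Theta(T^{2/3})$. All these instances admit loss $\tilde O(\sqrt T)$ by other means.

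## 1 Introduction

Knapsack problems ask for a most valuable collection of items within a given capacity. In their stochastic versions, values and weights are random and decisions are made one at a time, so a solution is a policy. When the distribution is known, dynamic programming gives an optimal policy. Fractional relaxations are usually regarded as cheaper substitutes for it.

In applications, the distribution must often be learned while the capacity is being spent. [Tran-Thanh *et al.*, 2015] studied this question for the stochastic multiple-choice knapsack problem (S-MCKP), in which the outcomes of all items are revealed after each choice. Their algorithm OPT-S-MCKP re-solves the dynamic program for the empirical distribution at every step. Their Theorem 2, whose proof is only sketched, bounds its loss by $V(2\sqrt{T\ln 2T}+2K+1)$, where $V$ is the largest value. The claim is plausible: nothing needs to be explored, the estimates converge at the usual rate, and the planner is exact.

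We show that it is false, and that exact planning can be polynomially worse than planning with a relaxation. An exact planner is willing to pay now in response to its current forecast, but it ignores how the next observation will revise that forecast. It may therefore pay again and again. For bounded values and weights and a bounded number of outcomes (see Section 3), our contributions are as follows:

- We prove guarantees for three forms of exact planning, for any number of items and constraints. Planning once loses $O(T^{2/3})$. Re-planning every $\ell$ steps loses $\tilde O(\ell+T/\sqrt\ell)$. Re-planning at every step from an independent data stream loses $O(T^{3/4})$ (Theorem 1).
- With one constraint and four items, OPT-S-MCKP and its independent-stream variant can lose $\tilde\Omega(T^{3/4})$. This refutes the claimed bound. Thompson sampling with exact planning and a fresh sample at every step can lose $\Omega(T/\ln T)$ (Theorem 3).
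- With $O(T)$ constraints and polynomially many items, OPT-S-MCKP can lose $\Omega(T)$. The rate $T/\sqrt\ell$ is tight up to logarithms for every $\ell\le T^{2/3}$ (Theorem 4).
- With 16 constraints and polynomially many items, no way of choosing the models improves on $T^{2/3}$, provided they do not exclude the first 20 observations (Theorem 5).

The lower bounds hold for every tie-breaking rule, on instances that depend on $T$. On all of them, a planner that looks no further ahead than the length of its data loses only $\tilde O(\sqrt T)$ (Theorem 2).

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the guarantees, and Sections 5 and 6 prove the lower bounds.

## 2 Related Work

Square-root loss is well established for learning algorithms based on fractional relaxations. [Badanidiyuru *et al.*, 2013] obtained it under bandit feedback, and [Immorlica *et al.*, 2019] also treat full feedback. [Chen *et al.*, 2024] obtained it by re-solving the empirical linear program. These results do not analyse the empirical dynamic program.

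More closely related are positive results on certainty equivalence. It is efficient in linear-quadratic control [Mania *et al.*, 2019]. In episodic Markov decision processes with observed exogenous noise, [Wan *et al.*, 2024] showed that it is minimax optimal up to logarithms; see also [Liang *et al.*, 2026]. These episodic bounds are vacuous for a single episode, which is our setting.

Well-known failures of certainty equivalence arise because decisions censor or distort the data [Borkar and Varaiya, 1979; Cooper *et al.*, 2006]. Here the data do not depend on the decisions. Frequent re-solving of a *relaxation* can also hurt [Cooper, 2002; Bumpensanti and Wang, 2020; Chen, 2026], but our planner makes no approximation error. Planning that ignores future revisions of the estimates is known in economics as anticipated utility [Cogley and Sargent, 2008], and [Jiang *et al.*, 2015] showed that shorter planning horizons can help under model error. We know of no earlier lower bounds of the kind proved here.

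We use the simulation lemma [Kearns and Singh, 2002], doubling blocks [Agrawal *et al.*, 2014], the discrepancy of Hadamard matrices (see [Spencer, 1985]), and the linearisation of products due to [McCormick, 1976].

## 3 The S-MCKP Model

The knapsack has a capacity vector $C\in\mathbb R_{>0}^m$. The original S-MCKP has $m=1$. At each step $t\le T$ the decision maker picks an item $k\in\{0,\dots,K\}$. She then observes a *scenario* $z_t$, drawn independently from a distribution $P$ on a set of $S$ elements. Item $k\ge1$ has value $v_k(z_t)\in[0,V]$ and weight $w_k(z_t)\in[1,W]^m$, where $W$ is an integer. Item 0 has no value or weight and represents idling.

The knapsack is *open* while all residual capacities are positive. For a distribution $Q$, let $G_Q(c,\tau)$ be the optimal expected value with residual capacity $c$ and $\tau$ steps left. It is zero if $\tau=0$ or the knapsack is closed. Otherwise,

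$$G_Q(c,\tau)=\max_k G_Q(c,\tau,k),\qquad G_Q(c,\tau,k)=\mathbb E_{z\sim Q}\big[v_k(z)+G_Q(c-w_k(z),\tau-1)\big].$$

A maximising item is *optimal for $Q$*. These are the Bellman equations of OPT-S-MCKP, in which the item that closes the knapsack is still paid. The *loss* of an algorithm is $G_P(C,T)$ minus its expected total value. By the lemma below, forbidding overflow lowers the benchmark by at most $VW$, which does not affect our lower bounds.

Let $\Lambda=V(W+1)$, write $Qf=\mathbb E_{z\sim Q}f(z)$, and let $\|\cdot\|$ denote total variation distance. The empirical distribution $\hat P_t$ of $t$ samples satisfies $\mathbb E\|\hat P_t-P\|\le\frac12\sqrt{S/t}$.

**Lemma 1** *Fix $Q$ and an open state $(c,\tau)$ with $\tau\ge1$.*

*(i) For $w\in[0,W]^m$ we have $0\le G_Q(c,\tau)-G_Q(c-w,\tau)\le VW$. Hence all the numbers $v_k(z)+G_Q(c-w_k(z),\tau-1)$ lie in an interval of length $\Lambda$.*

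*(ii) Some item $k\ge1$ is optimal.*

*(iii) Let $\pi$ be optimal for $Q$ in every state. If $\pi$ picks $k_i$ with capacity $c_i$ at its $i$-th step, put $f_i(z)=v_{k_i}(z)+G_Q(c_i-w_{k_i}(z),\tau-i)$, with $f_i=0$ after closing. The value of $\pi$ under $P$ is*

$$G_Q(c,\tau)+\mathbb E_P\sum_i(Pf_i-Qf_i).\tag{1}$$

*In particular, $|G_P(c,\tau)-G_Q(c,\tau)|\le\Lambda\tau\|P-Q\|$, and $\pi$ loses at most $2\Lambda\tau\|P-Q\|$ under $P$.*

*Proof.* (i) Either knapsack can imitate the other while it is open. When the smaller one closes, the larger has a residual capacity of at most $W$, so it accepts at most $W$ more items.

(ii) Idling yields $G_Q(c,\tau-1)$. This is zero if $\tau=1$. Otherwise, by induction, it equals $G_Q(c,\tau-1,k)\le G_Q(c,\tau,k)$ for some $k\ge1$.

(iii) The identities $Qf_i=G_Q(c_i,\tau-i+1)$ telescope to (1). The rest follows from (i) and by exchanging $P$ and $Q$. ∎

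## 4 S-MCKP with Unknown Distributions

### 4.1 The Algorithms

For an integer $\ell\ge1$, the algorithm $\mathrm{OPT}_\ell$ works as follows.

**Initialisation:** Pick a uniformly random item at step 1, and idle at steps $2,\dots,\ell$.

**Iterative steps:** At step $t+1>\ell$, pick an item that is optimal in the current state for $\hat P_s$, where $s=\ell\lfloor t/\ell\rfloor$.

Thus $\mathrm{OPT}_1$ is OPT-S-MCKP. We also consider three variants.

- ONCE idles for $n=\lceil S^{1/3}T^{2/3}\rceil$ steps and then follows an optimal policy for $\hat P_n$.
- IND is $\mathrm{OPT}_1$ with $\hat P_t$ computed from an independent copy of the scenario sequence.
- BLOCK idles at step 1. For each power of two $s<T$, it sets $h=\min\{s,T-s\}$. During steps $s+1,\dots,s+h$ it follows an optimal policy for $\hat P_s$ from the virtual state $(hC/T,h)$, idling once the virtual knapsack closes.

### 4.2 Performance Analysis of the Algorithms

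**Theorem 1** *For all $K$, $m$ and $C$:*

*(a) ONCE loses at most $3\Lambda S^{1/3}T^{2/3}$;*

*(b) $\mathrm{OPT}_\ell$ loses at most $\Lambda\ell+\Lambda T\sqrt{S/\ell}\,(1+\ln T)$;*

*(c) IND loses at most $7\Lambda S^{1/4}T^{3/4}$.*

The only property of knapsacks needed is the interval bound in Lemma 1(i). The theorem therefore holds for every finite-horizon control problem with that property which is driven by observed i.i.d. scenarios.

*Proof.* Suppose an algorithm acts arbitrarily for $n$ steps and, at each step $t+1>n$, picks an optimal item for a model $Q_t$. Let $c_t$ be its capacity after $t$ steps, and put

$$\rho_t=G_{Q_t}(c_{t+1},T-t-1)-G_{Q_{t+1}}(c_{t+1},T-t-1).$$

Each of the first $n$ steps loses at most $\Lambda$. Afterwards, the value of step $t+1$ plus $G_{Q_t}(c_{t+1},T-t-1)$ has conditional mean at least $G_{Q_t}(c_t,T-t)-\Lambda\|P-Q_t\|$. Telescoping and using Lemma 1(iii) at time $n$, we get

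$$\text{loss}\le\Lambda n+\Lambda T\,\mathbb E\|P-Q_n\|+\Lambda\sum_{t=n}^{T-1}\mathbb E\|P-Q_t\|+\sum_{t=n}^{T-2}\mathbb E\rho_t.\tag{2}$$

If $n\ge T$, the first term alone is a bound.

(a) Here $\rho_t=0$, so the loss is at most $\Lambda n+\Lambda T\sqrt{S/n}$.

(b) Take $n=\ell$. The expected distance between $\hat P_{i\ell}$ and $\hat P_{(i+1)\ell}$ is at most $\sqrt{S/\ell}/(i+1)$. By Lemma 1(iii), the last sum in (2) is at most $\Lambda T\sqrt{S/\ell}\,\ln T$.

(c) We may assume $S\le T$. Write $Q=\hat P_t$, $\alpha=1/(t+1)$ and $Q^z=(1-\alpha)Q+\alpha\delta_z$. The new sample $z\sim P$ is independent of $(Q,c_{t+1})$. Run the policy optimal for $Q$ from $(c_{t+1},T-t-1)$, and put $\Phi(z)=\sum_i(f_i(z)-Qf_i)$. Then $|\Phi(z)|\le\Lambda T$, and (1) gives

$$-\rho_t\ge\alpha\,\mathbb E_{Q^z}\Phi(z)\ge\alpha\,\mathbb E_Q\Phi(z)-2\alpha\Lambda T\,\big\|Q^{\otimes T}-(Q^z)^{\otimes T}\big\|.$$

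Averaged over $z$, the first term is at least $-\alpha\Lambda T\|P-Q\|$. For the second,

$$\mathrm{KL}(Q\,\|\,Q^z)\le\chi^2(Q\,\|\,Q^z)=\frac{\alpha^2(1-Q(z))}{(1-\alpha)Q^z(z)}\le\frac{2\alpha^2}{Q^z(z)}.$$

A binomial variable $N$ with parameters $(t,p)$ satisfies $\mathbb E[1/(N+1)]\le1/((t+1)p)$, so $\mathbb E[1/Q^z(z)]\le S$. The inequalities of Pinsker and Jensen now yield

$$\mathbb E\rho_t\le\frac{\Lambda T\sqrt S}{2(t+1)\sqrt t}+\frac{2\Lambda T^{3/2}\sqrt S}{(t+1)^2}.$$

By (2), the loss is at most $\Lambda\big(n+\frac32T\sqrt{S/n}+\sqrt{ST}+2T^{3/2}\sqrt S/n\big)$. Take $n=\lceil S^{1/4}T^{3/4}\rceil$. ∎

The square-root rate in the next theorem is not new. We prove it to certify that the instances of Sections 5 and 6 are easy to learn.

**Theorem 2** *BLOCK loses $O\big(\Lambda\sqrt{T(S+\ln m)}\big)$.*

*Proof.* Let $Tx_k$ be the expected number of times that an optimal policy inserts item $k\ge1$, and give the remaining probability to idling. An item drawn from $x$ has mean value $G_P(C,T)/T$ and mean weight at most $(C+W\mathbf 1)/T$.

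Draw $h$ such items independently. By Hoeffding's lemma, their largest excess over $hC/T$ in any coordinate has mean at most $W(1+\sqrt{h\ln 2m})$. As weights are at least 1, this excess bounds the number of items drawn after closing. Hence

$$G_P(hC/T,h)\ge\tfrac hT\,G_P(C,T)-VW\big(1+\sqrt{h\ln 2m}\big).$$

Using $\hat P_s$ costs a further $\Lambda\sqrt{Ss}$ per block, by Lemma 1(iii). Each block exceeds its allowance by at most $W$, so the real knapsack refuses at most $W\lceil\log_2T\rceil$ items. Summing over the blocks completes the proof. ∎

## 5 S-MCKP with a Single Constraint

From now on, $T$ is sufficiently large.

### 5.1 The Instance

Let $\gamma=1/(4T)$, $\eta=\gamma/T$ and $C=\lfloor3T/2\rfloor+\eta$. A scenario is a pair $(\xi,J)\in\{0,1\}^2$, and there are four items:

| Item | $L$ | $M$ | $M'$ | $H$ |
|---|---|---|---|---|
| Value | $10$ | $13$ | $13+\gamma$ | $14$ |
| Weight | $1-\gamma J$ | $1+\xi$ | $1+\xi+\eta$ | $2-\gamma J$ |

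Doubling the weights and the capacity gives an instance with $V=14$ and $W=5$. Only $p=\mathbb P(\xi=1)$ and $q=\mathbb P(J=1)$ enter the Bellman equations. In the true distribution, $\xi$ and $J$ are independent and $p=1/2$.

**Theorem 3** *On this instance, for every tie-breaking rule:*

*(a) for a suitable $q$ depending on $T$, both OPT-S-MCKP and IND lose $\Omega\big(T^{3/4}/(\ln T)^{1/4}\big)$;*

*(b) if $q=T^{-2}$ is known and $p$ is given a uniform prior, the algorithm that at every step draws $p$ from the posterior and picks an optimal item for it loses $\Omega(T/\ln T)$.*

Multiplying the weights and the capacity by $4T^2$ makes them integers. The bound claimed by [Tran-Thanh *et al.*, 2015] does not involve the weights, so part (a) contradicts it.

The intuition is as follows. The planner uses the costly items $L$ and $H$ to keep its projected leftover capacity within about $\sqrt T$ of zero. The $t$-th observation moves this projection by about $T/t$, and the corrections cannot keep up until $t\approx T^{3/4}$. The role of $J$ and $M'$ is to make immediate correction *strictly* better than waiting.

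### 5.2 The Optimal Solution

The *nominal* instance is obtained by setting $\gamma=\eta=0$. Every residual capacity is an integer nominal capacity $j$ plus an *offset* in $(-\frac12,\frac12)$. The knapsack is open exactly when $j\ge1$, or $j=0$ and the offset is positive.

A *rebate* occurs when $L$ or $H$ is inserted and $J=1$. Let $N$ count the steps in which neither $M$ nor $M'$ is inserted, and put

$$\Delta=|j-3\tau/2|+\tau|p-1/2|+\sqrt\tau,\qquad B=2\sqrt{T\ln T}.$$

**Lemma 2** *Under any $(p,q)$, from capacity $j\ge0$ or $j+\eta$ with $1\le\tau\le T$ steps left, every policy satisfies $\mathbb EN\le\mathrm{loss}+17\Delta$.*

*Proof.* A step with expected nominal weight $\bar w$ has value at most $7+4\bar w+\gamma+4|p-\frac12|$. This bound can be lowered by 1 if the step counts towards $N$. The total nominal weight is at most $j+2$. Hence the policy earns at most

$$13\tau+4|j-3\tau/2|+4\tau|p-\tfrac12|+9-\mathbb EN.$$

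Always picking $M$ misses at most $\big(\sum_{i\le\tau}(1+\xi_i)-j\big)^+$ steps. So it earns at least $13\tau-13(\Delta-\sqrt\tau/2)$. Comparing the two bounds proves the lemma. ∎

**Lemma 3** *Suppose $T/2\le\tau\le T$, $|j-3\tau/2|\le\tau/4$ and $q\Delta\le10^{-3}$. In the state $(j+\eta,\tau)$:*

*(a) $M'$ is not optimal;*

*(b) if also $p\ge2/5$, $q\ge T^{-2}$ and $|j-(1+p)\tau|\ge B$, then $M$ is not optimal.*

*Proof.* (a) Let $U$ be the value function of the nominal instance. We first show by induction on $s$ that

$$U(i+1,s)\ge U(i,s)+1\qquad\text{for }0\le i\le2s-2.\tag{3}$$

For $i\le1$ this follows from $U(0,s)=0$, $U(1,s)=14$ and, when $s\ge2$, $U(2,s)\ge24$. For $i\ge2$, picking $H$ gives $U(i+1,s)\ge14+U(i-1,s-1)$. If $H$ is optimal at $(i,s)$, the induction hypothesis gives (3). Otherwise $U(i,s)\le13+U(i-1,s-1)$ by Lemma 1(ii), and (3) again follows.

The items $M$ and $M'$ lead to capacities $j'+\eta$ and $j'$, where $j'=j-1-\xi$. Avoiding $M'$ keeps the offset positive, so $G(j'+\eta,\tau-1)\ge U(j'+1,\tau-1)$.

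From capacity $j'$, a policy can insert at most one item more than the nominal instance allows, and only after a rebate. By Lemma 2, the optimal policy obtains a rebate with probability at most $q\,\mathbb EN\le34q\Delta$. Thus

$$G(j',\tau-1)\le U(j',\tau-1)+\gamma(\tau-1)+14\cdot0.034.$$

By (3), $M$ beats $M'$ by at least $1-\gamma\tau-0.476>0$.

(b) Let $D_k(c,s)=G(c,s)-G(c,s,k)\in[0,\Lambda]$. If $c>3$ and $s\ge2$, any two items $k,k'$ can be inserted in either order with the same effect. Therefore

$$D_k(c,s)+\mathbb E D_{k'}(c-w_k,s-1)=D_{k'}(c,s)+\mathbb E D_k(c-w_{k'},s-1).\tag{4}$$

Taking $k'$ optimal shows that $D_k$ is a submartingale along an optimal trajectory that never idles, as long as $c>3$ and $s\ge2$.

Let $k=H$ if $j-(1+p)\tau\ge B$, and $k=L$ otherwise. We claim that $D_k\le T^{-7}$ in both states reached by inserting $M$.

Suppose $k=H$. Stop the trajectory when $D_H=0$ or $c\le3$. It stops by $s=1$, where $H$ is optimal. Until then, the inserted items weigh at most $1+\xi+\eta$. So stopping with $D_H>0$ requires $\sum_{i\le\tau-1}(\xi_i-p)\ge B-17$.

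Suppose $k=L$. We first show that $D_L(c,s)=0$ for $3<c\le6$ and $s\ge7$. Inserting $L$ exactly $\lceil c\rceil-1$ times and then $H$ earns $10\lceil c\rceil+4$. When $q=0$, induction on $\lceil c\rceil$ using $p\ge2/5$ shows that this is optimal, and that starting with $H$, $M$ or $M'$ earns at most $10\lceil c\rceil+3+\gamma$ for $c>1$. At most seven items fit, so rebates add at most $7q\cdot98=o(1)$ to the latter bound. Hence $L$ is optimal.

Now stop the trajectory when $D_L=0$ or $s=7$. It cannot jump over the interval $(3,6]$. Until it stops, the inserted items weigh at least $1+\xi-\gamma$. So stopping with $D_L>0$ requires $\sum_{i\le\tau-8}(\xi_i-p)\le-(B-17)$.

In both cases, optional stopping and Hoeffding's inequality give $D_k\le\Lambda e^{-2(B-17)^2/T}\le T^{-7}$, as claimed.

Finally, inserting $k$ now produces a rebate with probability $q$. The offset then stays positive to the end, whatever is picked. In that state $M$ and $M'$ have equal continuation values, so $D_M\ge\gamma$. Equation (4) with $k'=M$ gives $D_M(j+\eta,\tau)\ge q\gamma-T^{-7}>0$. ∎

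### 5.3 Proof of Theorem 3

Let $\varepsilon=10^{-4}$ and $\tau_t=T-t$. Let $j_t$ be the nominal capacity after $t$ steps, and let $\hat p_t,\hat q_t$ be the empirical frequencies. By Lemma 2, the loss is at least $\mathbb EN-O(\sqrt T)$.

(a) Put $n=\lfloor\varepsilon T^{3/4}/(\ln T)^{1/4}\rfloor$ and $q=1/n$. Suppose, for a contradiction, that $\mathbb EN\le\varepsilon^2n$. Consider the following events.

1. The first item is not $M'$. Among the first $3n$ samples exactly one has $J=1$, and its index lies in $(n,2n]$.
2. $N\le\varepsilon n$, and the algorithm obtains no rebate.
3. $|\hat p_t-\frac12|\le\varepsilon n/T$ for $n\le t\le3n$. Up to step $3n$, the running sum of $\xi-\frac12$ over insertions of $M$ or $M'$ stays within $\pm\varepsilon n$.

The first has probability $\frac34e^{-3}-o(1)$. The second fails with probability at most $\varepsilon+q\,\mathbb EN\le\varepsilon+\varepsilon^2$. The third fails with probability $o(1)$ by the Azuma–Hoeffding inequality. So all three hold with probability at least $0.03$.

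Assume that they hold. Then $|j_t-3\tau_t/2|\le3\varepsilon n$ for $t\le3n$. For $t\le n$ we have $\hat q_t=0$. For $n<t\le3n$, the empirical model has $\hat q_t\le1/n$ and $\Delta\le5\varepsilon n$. By Lemma 3(a) and induction, $M'$ is not picked up to step $3n$ and the offset remains $\eta$. For $2n\le t<3n$, Lemma 3(b) then shows that step $t+1$ counts towards $N$ unless

$$|j_t-(1+\hat p_t)\tau_t|<B.\tag{5}$$

We now bound the probability of (5) without assuming these events. Let $h=\lceil B\rceil$ and condition on the first $t-h$ steps. Whatever the algorithm does, $j_t\in[j_{t-h}-2h,\,j_{t-h}]$. So (5) confines the sum of the last $h$ samples of $\xi$ to a fixed interval of length at most $4ht/\tau_t\le24hn/T$. Each value of this sum has probability at most $h^{-1/2}$. Hence (5) has probability at most $24\sqrt h\,n/T+h^{-1/2}\le0.01$.

It follows that $\mathbb EN\ge0.02n$, a contradiction. Thus $\mathbb EN>\varepsilon^2n$.

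(b) Put $n=\lfloor\varepsilon T/\ln T\rfloor$. With probability at least $1-1/T$ there is no rebate. In that case Lemma 3(a) applies at each of the first $2n$ steps, whatever $p$ is drawn, so the offset remains $\eta$.

Fix $t\in[n,2n)$. With probability $1-o(1)$ we have $\hat p_t\in[0.45,0.55]$. The draw is then at least $2/5$ with probability $1-o(1)$, and Stirling's formula bounds the posterior density by $\sqrt t$. So the draw satisfies $|j_t-(1+p)\tau_t|<B$ with probability at most $\sqrt{2n}\cdot4B/T<0.12$. Lemma 3(b) gives $\mathbb EN\ge n/2$. ∎

## 6 S-MCKP with Multiple Constraints

Call an algorithm *model-following* if, at each step after the 40th, it idles or picks an item that is optimal in the current state for some distribution. This distribution may depend on the history in any way, provided it gives positive probability to each of the first 20 observed scenarios. The class includes $\mathrm{OPT}_\ell$, ONCE, Thompson sampling, and optimistic planning over likelihood-based confidence sets.

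In both theorems below, $S=4$, $V=W=301$, $K=O(T^3)$, and every capacity lies in $[198T,202T]$.

**Theorem 4** *For all large $T$ and $1\le\ell\le T^{2/3}$, there is an instance with $m=O(T)$ on which $\mathrm{OPT}_\ell$ loses*

$$\Omega\Big(T\big/\sqrt{\ell\min\{\ell,\ln T\}}\Big)$$

*under every tie-breaking rule. In particular, OPT-S-MCKP can lose $\Omega(T)$.*

**Theorem 5** *For all large $T$, there are two instances with $m=16$, differing only in $P$, such that every model-following algorithm loses $\Omega(T^{2/3})$ on one of them.*

These match Theorem 1(b) up to logarithms and Theorem 1(a) up to a constant, respectively. Comparing Theorem 4 with Theorem 1(c) also shows that learning from one's own scenarios can be polynomially worse than learning from equally many independent ones.

### 6.1 Encoding a Game as a Knapsack

Both proofs use one-player games of the following form. There are $T-1$ steps, and a scenario is a pair $(\xi,\omega)\in\{\pm1\}^2$. At each step the player idles or makes a move. A move earns a *bonus* in $[-2,2]$ and adds a vector to some counters, which start at zero.

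A move is either a *probe* or a *plain move*, and only a probe's vector may depend on the scenario. Each plain move comes in two copies, with *signs* $+1$ and $-1$. The counter $y'$ sums $\omega$ over the probes, and the counter $u$ sums the signs of the plain moves. One plain move, the *filler*, has no bonus and changes only $u$. The payoff is

$$\text{total bonus}-\text{number of idle steps}-\Pi,\qquad\Pi=\Pi_0+\tfrac1T\,|y'+u/T|,$$

where $\Pi_0\ge0$ is a function of the other counters. The last term, the *sign term*, lies in $[0,1]$.

We require $\Pi=\max_{i\le m}A_i$ for affine functions $A_i$ with $|A_i(0)|\le2T$. Each move must change each $A_i$ by at most 100. These changes and the numbers $A_i(0)$ must be multiples of a unit $\iota$, where $1/\iota$ is an integer.

The associated knapsack has one item of *size* 200 for each move other than the fillers. For each of the two fillers it has one item of every size in $[100,300]\cap\iota\mathbb Z$. An item's value is its size plus its bonus plus 1. Its $i$-th weight is its size plus the change in $A_i$. The capacities are $C_i=200T-A_i(0)$.

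Under any model, the game has an optimal strategy that is deterministic and depends only on the outcomes of probes. Postponing the plain moves of such a strategy does not change its expected payoff. Idling is never optimal, because a filler is better. Call such a strategy *short* if it plays only fillers after step $T/20$.

**Lemma 4** *Let $\Gamma=201T+300-\iota$. The total value of any knapsack run is at most $\Gamma$ plus the payoff of its first $T-1$ steps, and every short strategy can be played with equality. Hence, at any time before step $T/20$ at which the game has a short optimal continuation, every optimal item is an optimal move.*

*Proof.* Count steps after closing as idle. After $T-1$ steps, the smallest residual capacity is $200T-\text{total size}-\Pi$. If the knapsack is open, this is at least $\iota$ and the last step earns at most 301. If it is closed, this is at least $\iota-301$ and the last step earns nothing. Both cases give the inequality.

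A short strategy knows its final $\Pi\le7T+1$ at step $\lfloor T/20\rfloor$, and by then it has used total size at most $15T$. To leave exactly $\iota$, its remaining fillers must have a prescribed total size in $[177T,200T]\cap\iota\mathbb Z$. There are between $0.9T$ and $T$ of them, so this is possible. A filler of size 300 at step $T$ then gives equality. ∎

Call a position *live* if every strategy that never probes again is strictly suboptimal.

**Lemma 5** *Suppose the model gives positive probability to all four scenarios, and let $h\ge|y'|+2$. Suppose the outcomes of $\xi$ can be chosen so that the positions after $0,1,\dots,h-1$ further probes are all live, whichever probes are made and whatever the outcomes of $\omega$. Then only probes are optimal now.*

*Proof.* Suppose an optimal strategy starts with a plain move of sign $\sigma$. Postpone all its plain moves until after its last probe. The new strategy is optimal, so it probes in every live position that it reaches with positive probability by probing.

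Consider the branch with the given outcomes of $\xi$ and with $\omega=\sigma$ at every probe. It has positive probability and contains at least $h$ probes, so it ends with $\sigma y'\ge2$. Reversing the sign of the postponed move in this branch strictly reduces the sign term and changes nothing else. This contradicts optimality. ∎

### 6.2 Proof of Theorem 4

The planner will have to choose between two plans whose payoffs differ by $2(\theta g-y)$. Here $g$ is the number of probes, $y$ is the sum of $\xi$ over them, and $\theta$ is the mean of $\xi$ in the model. When the plans are tied, it pays to probe again in order to break the tie. However, if $\theta$ is the empirical mean of the same coins, then $\theta g-y=0$. Each update restores the tie, and the algorithm keeps paying.

Let $n$ be a power of 4 with $T/400<n\le T/100$, and set

$$R=10\sqrt n,\qquad\beta=5000\sqrt{\ell\min\{\ell,\ln T\}},\qquad\kappa=\lceil400\beta^2\rceil=o(n),\qquad r=\frac1{4\sqrt\kappa}.$$

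There is one probe, with bonus $-r$. The plain moves are the filler, a *bet* with bonus $2\xi$, and $n$ *batch moves* with no bonus. Let $b$ count the bets, let $x\in\mathbb Z_{\ge0}^n$ count the batch moves, and put $a=\sum_ix_i$. Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $n$ with its all-ones row removed. Define

$$\Pi_1=|y-R+2Ra/n|+\phi+40\|\mathbf Hx\|_\infty,\qquad\phi=\max\{0,\ b-a,\ b-g,\ g+a-n-b\},$$

$$\Pi_0=\Pi_1+50\big[(n/2-g)^++(g-n)^++(a-n)^++(b-n)^+\big].$$

The requirements of Section 6.1 hold with $m\le512n$ and $\iota=1/(nT^2)$. The true distribution is uniform. In Steps 1 and 2 we consider positions with at most $0.9n$ steps played, at most 40 of them plain moves.

**Step 1: early positions.** Exchanging a filler with another move changes the bonus, $\Pi_1$ and the sign term by at most 45 in total. So it never pays to raise $g$, $a$ or $b$ above $n$, and a short optimal continuation exists.

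Every position with $g<n/2$ is live. Indeed, replacing a filler by a probe in the best probe-free strategy gains at least 5.

**Step 2: near-ties.** We show that a position is live if

$$g\ge n/2,\qquad|\theta|\le8/\sqrt n,\qquad|\theta g-y|\le\beta.$$

We count all bets at their mean and omit past idle steps. This shifts all payoffs by the same constant.

First consider a probe-free continuation, for which we may assume $a,b\le n$. Put $e=\min\{a,n-a\}$. Since $x$ is integral,

$$\|\mathbf Hx\|_\infty^2\ge\frac{n\|x\|_2^2-a^2}n\ge\frac{a(n-a)}n\ge\frac{e^2}n.$$

Hence $40\|\mathbf Hx\|_\infty\ge4Re/n$. Note also that $|\theta|\le R/n\le\frac12$.

- If $a\le n/2$, then $b\le e+\phi$, and the first term of $\Pi_1$ is at least $R-y-2Re/n$. So $2\theta b-\Pi_1\le y-R$.
- If $a>n/2$, then $|b-g|\le e+\phi$, and the first term is at least $R+y-2Re/n$. So $2\theta b-\Pi_1\le2\theta g-y-R$.

As $\max\{y,2\theta g-y\}=\theta g+|\theta g-y|$, every probe-free continuation earns at most

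$$(\theta-r)g-R+\beta.\tag{6}$$

Now probe $\kappa$ more times, reaching $g_+=g+\kappa\le n$ and $y_+$. Then carry out the better of two plans: $(x,b)=(0,0)$ or $(x,b)=(\mathbf 1,g_+)$. Both have $\phi=0$ and $\mathbf Hx=0$. Playing the plan on top of the earlier plain moves costs at most 4000, and the sign term costs at most 1. The payoff is therefore at least

$$(\theta-r)g_+-R+|\theta g_+-y_+|-2(|y_+|-R)^+-4001.$$

Let $Y$ be the sum of $\xi-\theta$ over the new probes. Then $|\theta g_+-y_+|\ge|Y|-\beta$. Also $|y_+|\le9\sqrt n+|Y|$, so $(|y_+|-R)^+\le Y^2/(4\sqrt n)$. Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt\kappa/2.$$

The expected payoff thus exceeds (6) by at least

$$\frac{\sqrt\kappa}2-r\kappa-\frac{9\kappa}{\sqrt n}-2\beta-4001\ \ge\ \frac{\sqrt\kappa}5-2\beta-4001\ >\ 0.$$

**Step 3: the algorithm keeps probing.** With probability at least $0.7$, all of the following hold during the first $n$ steps:

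1. The first 20 scenarios include all four.
2. Every partial sum $\sum_{i\le t}\xi_i$ lies within $\pm2\sqrt n$.
3. $|y'|\le n/20$.
4. The sum of $\xi$ over any $\ell+40$ or fewer consecutive steps lies within $\pm\beta/10$.

Indeed, the first fails with probability at most $4(3/4)^{20}<0.013$, and the second with probability at most $1/4$ by Kolmogorov's inequality. The last two fail with probability $o(1)$ by the Azuma–Hoeffding inequality; the fourth is automatic if $\ell\le\ln T$.

Assume these events, and let $t_0=\max\{\ell,40\}$. At most 40 items are inserted in the first $t_0$ steps. We show by induction that step $t+1$ is a probe whenever $t_0\le t<0.8n$. The current model is $\hat P_s$ with $s\ge t/2\ge20$, so it has full support. By Lemma 4, it suffices to check the hypothesis of Lemma 5 with $h=\lfloor n/10\rfloor$.

For $t\le0.3n$, this follows from Step 1. For $t>0.3n$ we have $s\ge n/4$, so $|\theta|\le8/\sqrt n$. Since $\sum_{i\le s}(\theta-\xi_i)=0$,

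$$\theta g-y=\sum_{s<i\le t}(\theta-\xi_i)-\sum_{i\le t_0}(\theta-\xi_i)+\sum_{\text{probes }i\le t_0}(\theta-\xi_i).$$

Its absolute value is at most $\beta/5+2(\ell+40)|\theta|+80\le\beta$. At each further probe, choose $\xi=1$ if $\theta g-y\ge0$ and $\xi=-1$ otherwise. This keeps $|\theta g-y|\le\beta$, so all $h$ positions are live by Steps 1 and 2.

**Step 4: the loss.** Under the true distribution, bets earn nothing in expectation. We always have $rg+\Pi\ge rn/2$, and Step 3 gives $g\ge3n/4$ with probability at least $0.7$. By Lemma 4, the algorithm earns at most $\Gamma-rn/2-rn/6$.

Probing $n/2$ times and then playing fillers earns at least $\Gamma-rn/2-12\sqrt n$. The loss is therefore at least $rn/6-12\sqrt n=\Omega(T/\beta)$. ∎

### 6.3 Proof of Theorem 5

Let $n=\lfloor T/100\rfloor$, $F=\lfloor n^{2/3}\rfloor$ and $\delta=F/n$. There are two probes, with *directions* $\pm1$ and no bonus. Besides the filler, the plain moves are two bets, with directions $\pm1$ and bonuses $\pm\xi$. Let $g$ and $b$ count the probes and the bets, and let $\bar g$ and $\bar b$ sum their directions. Define

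$$\Pi_0=|\bar g-\delta\bar b|+50|g-F|+50(b-n)^+.$$

The requirements of Section 6.1 hold with $m=16$ and $\iota=1/(nT^2)$. Under $P_\sigma$, for $\sigma=\pm1$, the coin $\xi$ has mean $\sigma\delta$, and $\omega$ is independent and fair.

Let $t_1=\lfloor F/4\rfloor$. As in Step 1 above, under every model there is a short optimal continuation during the first $t_1$ steps, and the positions reached by further probes are live while $g<F$. With probability at least $0.98$, the first 20 scenarios include all four. In that case, by Lemmas 4 and 5, a model-following algorithm idles or probes at each of steps $41,\dots,t_1$.

Let $N_\sigma$ count the steps up to $t_1$ that are idle or are probes in direction $-\sigma$. Under $P_\sigma$, the expected bonus is $\mathbb E[\sigma\delta\bar b]$, and

$$\sigma\delta\bar b-\Pi_0\le\sigma\bar g-50|g-F|\le F-2\,\#\{\text{probes in direction }-\sigma\}.$$

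So the expected payoff is at most $F-\mathbb E_\sigma N_\sigma$. Making $F$ probes and $n$ bets in direction $\sigma$ earns at least $F-1$. By Lemma 4, the loss under $P_\sigma$ is at least $\mathbb E_\sigma N_\sigma-1$.

By Pinsker's inequality, the two laws of the first $t_1$ scenarios are at distance at most $\sqrt{3t_1\delta^2/2}<0.62$. Therefore

$$\mathbb E_+N_++\mathbb E_-N_-\ge0.98(t_1-40)-0.62\,t_1\ge t_1/3,$$

and one of the two losses is $\Omega(T^{2/3})$. ∎

## 7 Conclusions

We showed that full feedback and an exact planner do not make certainty equivalence a good learning algorithm. For multi-dimensional S-MCKP with bounded values, weights and number of scenarios, its worst-case loss is linear. The worst-case loss falls to $\tilde\Theta(T^{3/4})$ with independent data and to $\Theta(T^{2/3})$ with a single plan, and no model-following algorithm improves on the latter. Limiting the planning horizon recovers $\tilde O(\sqrt T)$ for polynomially many constraints.

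Two questions remain open. With a single constraint, we have only located the worst-case exponent of OPT-S-MCKP in $[3/4,1]$. In addition, our instances depend on $T$ and the constants in the lower bounds are small, so the results do not determine how the algorithm behaves on a fixed instance as $T$ grows.
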